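# Quantitative Gaussian-Process Limits of Weight-Tied Networks with Infinitely Many Inputs and Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Wasserstein distance between a wide random network and its Gaussian-process limit when the same weight matrices are used infinitely often. This covers recurrent networks viewed as functions of their input, neural differential equations, and equilibrium models. The bound requires no non-degeneracy and is uniform in the evaluation set and in the depth discretization. Its rate is set by the approximation numbers of the limiting activations, and is optimal in these numbers up to logarithms. At width $n$ the rate is $n^{-1/2}$, up to logarithms, for Lipschitz neural ODEs and for smooth tensor programs on a cube of any dimension.

## 1. Introduction

A recurrent network of width $n$ with input $x=(x_1,\dots,x_T)$, and a neural ODE of the same width, are given respectively by
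$$h^{(t)}(x)=\phi\big(Wh^{(t-1)}(x)+Ux_t\big)\qquad\text{and}\qquad \dot h(t)=W\phi(h(t)).\tag{1.1}$$
Here $\phi$ acts componentwise, and one matrix $W\in\mathbb R^{n\times n}$ serves all layers. Its entries are independent, with
$$W_{ij}\sim\mathcal N(0,1/n).\tag{1.2}$$
In both models the products with $W$ become Gaussian as $n\to\infty$ [Ya, CLS]. Agazzi, Mosig García and Trevisan [AMT] proved the rate $n^{-1/2}$ for every Lipschitz NETSOR program with finitely many lines. This includes the first model on a fixed finite set of inputs.

Their constant depends on the number of lines and on how close the limiting Gram matrices are to being singular. It therefore gives no bound for the random function $x\mapsto h^{(t)}(x)$, and none for the neural ODE. Wiederhold, Ayday and Ghoshdastidar [WAG] point to the problem of finding rates for tensor programs that do not deteriorate as the evaluation set grows. The obstacle is that $W$ is determined by its action on $n$ linearly independent vectors, after which no Gaussian randomness is left for later layers. We solve this problem and its continuous-depth analogue with one theorem.

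### 1.1. Programs with values in a Hilbert space

**Inputs and operations.** Let $(E,|\cdot|)$ be a separable real Hilbert space. An element of $E$ records the pre-activations of one neuron at all inputs and layers. Neuron $i$ also carries data $\omega_i$, such as input weights, biases or an initial condition. The $\omega_i$ are i.i.d. in a Polish space $\Omega$, and we write $\omega=(\omega_i)_{i\le n}$.

The program uses independent matrices $W^1,\dots,W^q$ with law (1.2), independent of $\omega$. Its nonlinearities are collected in a measurable map $\Phi=(\Phi_1,\dots,\Phi_q):E\times\Omega\to E^q$. Its matrix multiplications are collected in the equation
$$G_i=\sum_{a=1}^q\sum_{j=1}^nW^a_{ij}\,\Phi_a(G_j,\omega_j),\qquad i=1,\dots,n.\tag{1.3}$$
We abbreviate this as $G=W\Phi(G)$, with $W=(W^1,\dots,W^q)\in\mathbb R^{n\times qn}$. For any array $H$ with rows in $E$, put
$$\|H\|^2=\frac1n\sum_i|H_i|^2 .$$

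**(A1)** We have $\mathbb E|\Phi(0,\omega_1)|^2<\infty$, and $\Phi$ is $L$-Lipschitz in its first argument, with $L(1+\sqrt q)<1$.

For the models (1.1), the smallness of $L$ is achieved by the choice of norm on $E$. It places no restriction on the Lipschitz constant of $\phi$.

**Program execution.**

- *Finite-width.* Fix $w>1+\sqrt q$ with $\theta:=Lw<1$. The event $\mathcal E=\{\|W\|_{\rm op}\le w\}$ fails with probability exponentially small in $n$. On $\mathcal E$, let $G$ be the unique solution of (1.3). Off $\mathcal E$, put $G=0$.
- *Infinite-width.* Let $\bar G$ be independent of $\omega$, with i.i.d. rows distributed as the centered Gaussian $\bar g\in E$ whose covariance satisfies
$$K=\sum_{a}\mathbb E\big[\Phi_a(\bar g,\omega_1)\otimes\Phi_a(\bar g,\omega_1)\big].\tag{1.4}$$

Equation (1.4) has a unique solution. To see this, take any coupling $(g,g')$ of two centered Gaussian laws, independent of $\omega_1$. The Gaussian pair with covariance $\sum_a\mathbb E\,(\Phi_a(g,\omega_1),\Phi_a(g',\omega_1))^{\otimes2}$ couples their images under (1.4) at cost at most $L^2\mathbb E|g-g'|^2$. Thus (1.4) defines a contraction of the centered Gaussian laws, which are complete for the Wasserstein distance $\mathcal W_2$.

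**Regularity.** Our second assumption concerns only the limit.

**(A2)** There are nested subspaces $E_j\subset E$ with $\dim E_j\le j$, a nonincreasing sequence $(\tau_j)_{j\ge0}$, and $\beta\ge1/2$ such that
$$\big\|\operatorname{dist}\big(\Phi(\bar g,\omega_1),E_j^q\big)\big\|_{L^p}\le p^\beta\tau_j\qquad\text{for all }j\ge0,\ p\ge2 .$$

### 1.2. Main result

Define
$$\varepsilon_n=\Big(\frac1n\sum_{j=0}^{n-1}\tau_j^2\Big)^{1/2}.$$

**Theorem 1.1 (Functional CLT with tied weights).** *Assume (A1) and (A2). For every $p\ge1$ there is $C=C(p,q,L,w,\beta)$ with the following property. For every $n\ge2$, the two executions can be realized with the same $\omega$ so that*
$$\big(\mathbb E\|G-\bar G\|^p\big)^{1/p}\le C(\log n)^{\beta+3/2}\,\varepsilon_n .$$

This bounds $\mathcal W_p(G,\bar G)$. Selecting a row uniformly at random and using exchangeability gives the same bound for $\mathcal W_2(G_1,\bar g)$, and hence for a readout neuron.

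**Theorem 1.2 (Sharpness).** *There are absolute constants $c,n_0>0$ with the following property. For every nonincreasing sequence $\tau_j\ge0$ and every $n\ge n_0$, some program satisfies (A1) and (A2) with $q=1$, $L=0$, $w=3$, $\beta=1/2$, and has*
$$\mathcal W_2(G,\bar G)\ge c\,(\log n)^{-1/2}\varepsilon_n .$$

The program in Theorem 1.2 has a single layer. In the worst case over the class, reusing the weights therefore costs at most a power of $\log n$.

**Scope and comparison with existing limits.** Section 2 derives the following rates, up to powers of $\log n$. Functions of the input are compared in $L^2(\nu)$.

| Architecture | Inputs | Rate |
|---|---|---|
| Lipschitz NETSOR program | any $m$ points | $\sqrt{m/n}$ |
| Lipschitz NETSOR program, or contractive equilibrium model | any $\nu$ on $[0,1]^d$ | $n^{-\min(1/2,\,1/d)}$ |
| Smooth NETSOR program | any $\nu$ on $[0,1]^d$ | $n^{-1/2}$ |
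| ReLU NETSOR program | Lebesgue measure on $[0,1]^d$ | $n^{-\min(1/2,\,s/d)}$, any $s<3/2$ |
| Weight-tied ResNet of any depth, neural ODE or controlled ODE | finitely many | $n^{-1/2}$ |

We know of no earlier functional rate for networks that share weights across layers, and of no earlier depth-uniform rate for the noiseless models in the last row. The first row is uniform over configurations of points, however close to degenerate.

For one fixed finite program, [AMT] avoids our logarithms and allows unequal widths. We do not treat transposed matrices or scalar kernel variables. Theorem 1.2 concerns the whole class and does not assert sharpness for each architecture in the table.

**Structure of the proof.** We start from the mechanism of [AMT]. Executing a program line by line writes its output as $ZR$, where $Z$ is a standard Gaussian matrix and $R$ is computed from Gram matrices. In [AMT], the program is first rewritten in non-degenerate form, so that $R$ is close to a deterministic matrix.

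We rewrite the program from coarse to fine resolution instead. The matrix $R$ need not concentrate, but its late rows are small. Our main lemma shows that $ZR$ is then close in law to a Gaussian whenever $R^\top R$ is deterministic, *however $R$ depends on $Z$*. A kernel law of large numbers in the Bures metric controls $R^\top R$, and a bootstrap closes the estimate.

**Related works.** Successive Gaussian conditioning goes back to Bolthausen [Bo] and underlies [Ya]. Reeves [Re] builds a related coupling for first-order methods, with transposes allowed. His explicit rates involve the number of iterations and a condition number.

For networks with independent layers, Basteri and Trevisan [BT] introduced couplings through square roots of covariances. Functional rates for such networks appear in [EMS, F+, BGRS, WAG]. Hayou and Yang [HY] give depth-uniform rates for ResNets with independent layers.

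Qualitative limits with tied weights were proved for controlled ResNets in [CLS] and for equilibrium models in [G+]. The continuous-time model also contains the random networks of [GH, SCS]; see [To] for their history. With Brownian noise at every neuron, see [BG] for the limit and [AH] for quantitative estimates.

Two principles used below are classical: concentration of measure produces couplings [Mar], and a data-dependent choice costs its description length [D+].

**Structure of this work.** Section 2 treats the examples. Section 3 contains the coupling lemmas and the kernel estimate. Section 4 proves the two theorems.

## 2. Examples and Extensions

In Sections 2.1 and 2.2 the network is defined for every $W$. Its normalized norm has moments bounded uniformly in $n$, by induction over the lines or by Gronwall's inequality. Removing the cutoff outside $\mathcal E$ therefore changes the estimates by an exponentially small amount, and we state the results without it.

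### 2.1. Tensor programs on a continuum of inputs

For $x\in[0,1]^d$ and $t=1,\dots,T$, let
$$h^{(t)}_i(x)=\phi_t\big(\omega_i(x),g_i^{(1)}(x),\dots,g_i^{(t-1)}(x)\big),\qquad g^{(t)}(x)=W^{a(t)}h^{(t)}(x).$$
The $\phi_t$ are Lipschitz. The $\omega_i$ are i.i.d. vector-valued affine maps with jointly Gaussian coefficients, representing input layers and biases. The labels $a(t)\in\{1,\dots,q\}$ may repeat.

A NETSOR program with common hidden width takes this form once consecutive nonlinearities are composed and any preprocessing is absorbed into $x$. A readout is one coordinate of a final line.

**Corollary 2.1.** *Let $\nu$ be a probability measure on $[0,1]^d$, and regard $G_i=(g_i^{(t)})_{t\le T}$ as an element of $L^2(\nu;\mathbb R^T)$. Then $\mathcal W_p(G,\bar G)\le C(\log n)^c\alpha_n$, where $C,c$ do not depend on $n$ or $\nu$, and one may take:*

1. *$\alpha_n=\sqrt{m/n}$ if $\nu$ is supported on $m$ points;*
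2. *$\alpha_n=n^{-\min(1/2,1/d)}$ in all cases;*
3. *$\alpha_n=n^{-1/2}$ if each $\phi_t$ is smooth and its derivatives of every positive order are bounded;*
4. *$\alpha_n=n^{-\min(1/2,s/d)}$, for any fixed $0<s<3/2$, if $\nu$ is Lebesgue measure and the $\phi_t$ are compositions of affine maps and ReLUs.*

*Proof.* Use the norm $|g|^2=\sum_t\kappa^{-2t}\|g^{(t)}\|^2_{L^2(\nu)}$. Let the $t$-th component of $\Phi_a(g,\omega_1)$ be $\mathbf 1_{a(t)=a}\,\phi_t(\omega_1,g^{(1)},\dots,g^{(t-1)})$. Summing a geometric series gives $L^2\le\max_t\operatorname{Lip}(\phi_t)^2/(\kappa^2-1)$, so (A1) holds for large $\kappa$.

The limiting variable $\bar g^{(t)}(x)$ and its increments in $x$ are Gaussian, with the same second moments as those of $\bar h^{(t)}$. Induction on $t$ gives
$$\|\bar h^{(t)}(x)\|_{L^p}\le C\sqrt p,\qquad\|\bar h^{(t)}(x)-\bar h^{(t)}(x')\|_{L^p}\le C\sqrt p\,|x-x'|.$$
In case 1, take $\tau_j=C\mathbf 1_{j<Tm}$. In case 2, approximate by functions constant on dyadic cubes. Minkowski's inequality gives $\tau_j=C(1+j)^{-1/d}$.

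The other cases use two composition estimates on the cube:

- In case 3, Moser's inequality gives $\|\phi_t(u)\|_{H^s}\le C(1+\|u\|_{H^s})^s$ for integers $s>d/2$.
- The map $u\mapsto|u|$ is bounded on $H^s(\mathbb R^d)$ for $0<s<3/2$ [BM]. By extension and restriction, $\|\phi_t(u)\|_{H^s}\le C(1+\|u\|_{H^s})$ in case 4.

Since $\mathbb E\|\bar g^{(t)}\|_{H^s}^2=\mathbb E\|\bar h^{(t)}\|_{H^s}^2$, induction shows that $\|\bar h^{(t)}\|_{H^s}$ has $L^p$ norm at most $Cp^\beta$ for some $\beta$. In case 3, choose $s$ with $H^s\subset C^d$. Piecewise Taylor approximation in the uniform norm gives $\tau_j=C/(1+j)$ for every $\nu$. In case 4, extension and Fourier truncation give $\tau_j=C(1+j)^{-s/d}$. Now apply Theorem 1.1. ∎

### 2.2. Weight-tied residual networks and neural differential equations

Let $x_i(t)\in\mathbb R^m$, with one coordinate per input, solve for $t\in[0,1]$
$$x_i(t)=\omega_i(t)+\int_0^t\Big[f\big(x_i(\pi(s))\big)+\sum_{a=1}^qU_a(s)\sum_jW^a_{ij}\,\phi\big(x_j(\pi(s))\big)\Big]ds .\tag{2.1}$$
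Here $f,\phi:\mathbb R^m\to\mathbb R^m$ are Lipschitz, and the controls $U_a(s)$ are bounded measurable $m\times m$ matrices. The map $\pi$ is measurable, with $0\le\pi(s)\le s$. The $\omega_i$ are i.i.d. continuous Gaussian processes with $\mathbb E|\omega_i(t)-\omega_i(s)|^2\le C|t-s|$. They may be constant in time.

The choice $\pi(s)=\lfloor Ms\rfloor/M$ gives a weight-tied ResNet of depth $M$. The choice $\pi(s)=s$ gives a neural controlled differential equation. With $f(x)=-x$ and constant controls, one obtains the network of [SCS].

For $g\in L^2([0,1];\mathbb R^m)$, let $X[g,\omega_i]$ be the solution of
$$x(t)=\omega_i(t)+\int_0^t\big[f(x(\pi(s)))+g(s)\big]ds.$$
Set $\Phi_a(g,\omega_i)(t)=U_a(t)\,\phi\big(X[g,\omega_i](\pi(t))\big)$. Then $x_i=X[G_i,\omega_i]$, where $G$ solves (1.3). The limiting neurons $\bar x_i=X[\bar G_i,\omega_i]$ are i.i.d.

**Corollary 2.2.** *With $C$ independent of $n$ and $\pi$, there is a coupling such that*
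$$\Big\|\Big(\frac1n\sum_i\sup_{t\le1}|x_i(t)-\bar x_i(t)|^2\Big)^{1/2}\Big\|_{L^p}\le\frac{C(\log n)^{5/2}}{\sqrt n}.$$

*Proof.* Gronwall's inequality gives
$$\sup_{s\le t}\big|X[g,\omega_i](s)-X[g',\omega_i](s)\big|\le C\int_0^t|g(s)-g'(s)|\,ds.\tag{2.2}$$
Use the norm $|g|^2=\int_0^1e^{-2\kappa t}|g(t)|^2dt$. In this norm, integration from $0$ to $t$ has operator norm at most $1/\kappa$, by Young's inequality. Hence (A1) holds for large $\kappa$.

By (1.4), $\|\bar g\|_{L^2}\le(1-L)^{-1}\|\Phi(0,\omega_1)\|_{L^2}\le C$. Gaussian moment bounds and Cauchy–Schwarz in time then give
$$\|\bar x_1(t)\|_{L^p}\le C\sqrt p,\qquad \|\bar x_1(t)-\bar x_1(s)\|_{L^p}\le C\sqrt{p|t-s|}.$$
Consider the span of the functions $U_a(t)v\,\mathbf 1_I(\pi(t))$, where $a\le q$, $v\in\mathbb R^m$, and $I$ is a dyadic interval of length $2^{-l}$. These spaces are nested and have dimension at most $qm2^l$. They yield (A2) with $\beta=1/2$ and $\tau_j=C(1+j)^{-1/2}$. Theorem 1.1 and (2.2) finish the proof. ∎

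### 2.3. Equilibrium models

Consider the implicit layer $g(x)=W\phi(g(x)+\omega(x))$, with scalar $\omega_i$ as in Section 2.1 and $L=\operatorname{Lip}(\phi)<1/2$. We keep the cutoff outside $\mathcal E$.

**Corollary 2.3.** *Parts 1 and 2 of Corollary 2.1 hold for this model.*

*Proof.* Assumption (A1) holds on $L^2(\nu)$, and part 1 follows as before. Iterate the covariance map (1.4) from $0$. The standard deviations of the increments between $x$ and $x'$ satisfy $s_{t+1}\le L(s_t+C|x-x'|)$, so they remain below $C|x-x'|$.

Let $V_l$ be the space of functions constant on dyadic cubes of side $2^{-l}$. Passing to the limit in $\mathcal W_2$ gives $\mathbb E\operatorname{dist}(\bar g+\omega_1,V_l)^2\le C4^{-l}$. This distance is the norm of a Gaussian vector, and $\phi$ maps $V_l$ into itself. Thus (A2) holds with $\beta=1/2$ and $\tau_j=C(1+j)^{-1/d}$. ∎

## 3. Technical lemmas

Fix $D\ge1$ and put $\ell=\log n$ and $\delta=n^{-D}$. From now on constants may depend on $D$, and $n$ is large. The standard Gaussian measure in any finite dimension is denoted by $\gamma$. A *dyadic* integer is one of $1,2,4,\dots$. We use the standard bound
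$$\mathbb P\big(\|Z\|_{\rm op}>\sqrt n+\sqrt N+t\big)\le e^{-t^2/2}$$
for an $n\times N$ standard Gaussian matrix $Z$.

Suppose the arrays $V$ and $V'$ each have a given joint law with $\omega$. We write
$$V\approx_{r,\eta}V'$$
if they can be realized with the same $\omega$, respecting both joint laws, so that $\mathbb P(\|V-V'\|>r)\le\eta$. By the gluing lemma, both parameters add along a chain of such relations.

### 3.1. Conditional laws

The first lemma restates the finite-width structure lemma of [AMT] in orthonormal coordinates.

**Lemma 3.1.** *Let $Q=(v_1,\dots,v_N)$ have orthonormal columns in $\mathbb R^{qn}$, with each $v_i$ a measurable function of $\omega,Wv_1,\dots,Wv_{i-1}$. Then $Z=\sqrt n\,WQ$ is standard Gaussian and independent of $\omega$.*

*Proof.* We claim that, given $\omega,Wv_1,\dots,Wv_{i-1}$, the restriction of $\sqrt nW$ to $\{v_1,\dots,v_{i-1}\}^\perp$ is standard Gaussian. This holds for $i=1$. If it holds for $i$, then $v_i$ is fixed under the conditioning. So $\sqrt nWv_i$ and the restriction of $\sqrt nW$ to $\{v_1,\dots,v_i\}^\perp$ are conditionally independent standard Gaussians. This proves both the induction step and the lemma. ∎

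### 3.2. Gaussian matrices with dependent coefficients

**Lemma 3.2.** *Let $X$ take values in a Polish space and $Y$ in a Euclidean space. Suppose that $\operatorname{Law}(X,Y)\le e^a\,\mu\otimes\gamma$ for a probability measure $\mu$. Using $(X,Y)$ and an independent uniform variable, one can construct a standard Gaussian $Y'$, independent of $X$, with*
$$\mathbb P\big(|Y-Y'|>C\sqrt{a+\ell}\,\big)\le2\delta .$$

*Proof.* Let $f\le e^a$ be the density of $(X,Y)$, and let $f_0(x)=\int f(x,y)\,d\gamma(y)$. Then $\mathbb P(f_0(X)<\delta)\le\delta$. When $f_0(x)\ge\delta$, the conditional law $\mu_x$ of $Y$ is at most $(e^a/\delta)\gamma$.

Let $A$ be a closed set and $A^r$ its closed $r$-neighbourhood. Gaussian concentration [Mau] states that $\gamma(A)(1-\gamma(A^r))\le e^{-r^2/4}$. Take $r=2\sqrt{a+3\log(1/\delta)}$. If $\mu_x(A)>\delta$, then $\gamma(A)\ge\delta^2e^{-a}$, and so $\gamma(A^r)\ge1-\delta$. Hence
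$$\mu_x(A)\le\gamma(A^r)+\delta\qquad\text{for every closed }A.$$
By Strassen's theorem [St], this condition gives a coupling of $\mu_x$ and $\gamma$ in which the distance exceeds $r$ with probability at most $\delta$.

For every $x$, choose a coupling of $\mu_x$ and $\gamma$ that is optimal for the continuous cost $1\wedge(|y-y'|-r)_+$. The choice can be made measurably in $x$ [Vi, Corollary 5.22]. The resulting $Y'$ has conditional law $\gamma$ given $X$, and $\mathbb P(|Y-Y'|\ge r+1)\le2\delta$. ∎

We apply this lemma after rounding. Let $N\le n$, and let $U\in\mathbb R^{N\times k}$ have orthonormal columns. Round its entries to multiples of $n^{-4}$, then apply Gram–Schmidt from left to right. Call the result $\tilde U$.

The Gram matrix of the rounded columns is within $Cn^{-3}$ of the identity. So each column has norm $1+O(n^{-3})$, and its projection on the preceding columns has norm $O(n^{-3})$. Each column of $\tilde U$ is therefore within $Cn^{-3}$ of the corresponding column of $U$, and
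$$\|Z(U-\tilde U)\|_F\le1/n\qquad\text{whenever }\|Z\|_{\rm op}\le3\sqrt n .\tag{3.1}$$

The first $j$ columns of $\tilde U$ take at most $e^{CjN\ell}$ values. Let $Z$ be an $n\times N$ standard Gaussian matrix independent of $X$, and let $U$ depend on $(X,Z)$ in any way. Summing over those values gives
$$\operatorname{Law}\big(X,\text{ first $j$ columns of }Z\tilde U\big)\le e^{CjN\ell}\,\operatorname{Law}(X)\otimes\gamma .\tag{3.2}$$

**Lemma 3.3.** *In this setting, write $U=(u_1,\dots,u_k)$. There is a standard Gaussian matrix $Z'=(z_1',\dots,z_k')$, independent of $X$, such that with probability at least $1-C\ell\delta$,*
$$\sum_i\sigma_i^2\,|Zu_i-z_i'|^2\le CN\ell\sum_i\sigma_i^2\qquad\text{for all }\sigma_1\ge\dots\ge\sigma_k\ge0 .$$

*Proof.* Divide the columns of $Y=Z\tilde U$ into blocks $Y_b$, with indices in $[2^b,2^{b+1})$. Apply Lemma 3.2 to $Y_b$ with conditioning variable $(X,Y_0,\dots,Y_{b-1})$, using a new uniform variable for each $b$. By (3.2), we may take $a=C2^bN\ell$. This gives blocks $Z_b'$ such that, outside an event of probability $C\ell\delta$,
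$$\|Y_b-Z'_b\|_F^2\le C2^bN\ell\qquad\text{for every }b.$$
The block $Z'_b$ is standard Gaussian given $X$, the earlier blocks of $Y$, and the earlier uniform variables. These determine the earlier blocks of $Z'$. Hence $Z'$ is standard Gaussian and independent of $X$.

Summing over blocks and using (3.1), we get $\sum_{i\le j}|Zu_i-z_i'|^2\le CjN\ell$ for every $j$. Multiply this by $\sigma_j^2-\sigma_{j+1}^2\ge0$, with $\sigma_{k+1}=0$, and sum over $j$. ∎

The next lemma is the main step. We write $R_{>i}$ for the matrix $R$ with its first $i$ rows deleted.

**Lemma 3.4.** *Let $N\le n$ be dyadic, and let $Z$ be an $n\times N$ standard Gaussian matrix independent of $\omega$. Let $R$ be any random matrix with $N$ rows such that, almost surely,*
$$R^\top R=\Sigma,\qquad\|R_{>i}\|_F\le r_i\quad\text{for $i=0$ and all dyadic $i\le N/4$},$$
*where $\Sigma$ and the $r_i$ are deterministic. Let $\Gamma$ be independent of $\omega$, with $n$ i.i.d. rows of law $\mathcal N(0,\Sigma)$. Then $ZR\approx_{r,\,C\ell^2\delta}\Gamma$, where*
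$$r=C\sqrt{\frac\ell n}\,\Big(r_0+\sum_{i\le N/4\ \rm dyadic}\sqrt i\;r_i\Big).$$

*Proof.* A deterministic rotation on the right preserves the hypotheses. After such a rotation and the removal of zero columns, we may assume that $\Sigma=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$ with $\lambda_1\ge\lambda_2\ge\dots>0$. Then $R=U\Sigma^{1/2}$, where $U$ has orthonormal columns.

For $N\le4$, apply Lemma 3.3 with $X=\omega$ and $\sigma_i^2=\lambda_i$. For $N\ge8$, put $j=N/4$. We reduce $N$ to $N/2$ in two steps.

*Step 1: removing the late columns.* Let $R'$ consist of the first $j$ columns of $R$, and split $\Sigma=\Sigma'\oplus\Sigma''$ accordingly. If $R$ has at most $j$ columns, put $R'=R$ and skip this step.

The first $N/8$ rows of $R$ give an approximation of rank at most $N/8$. The Eckart–Young theorem therefore yields
$$\frac N8\,\lambda_{j+1}\le\sum_{i>N/8}\lambda_i\le r_{N/8}^2 .\tag{3.3}$$
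Split $Z\tilde U=(Y',Y'')$ after column $j$. By (3.2), Lemma 3.2 applies to $Y''$ with $X=(\omega,Y')$ and $a=CN^2\ell$. It gives a standard Gaussian matrix $Z''$, independent of $(\omega,Y')$, such that $\|Y''-Z''\|_F\le CN\sqrt\ell$ with probability at least $1-2\delta$. On this event, (3.3) gives
$$\|(Y''-Z'')\Sigma''^{1/2}\|\le CN\sqrt{\ell\lambda_{j+1}/n}\le C\sqrt{N\ell/n}\;r_{N/8}.$$

Since $Z''$ is independent of $(\omega,Y')$, it can be appended to both sides of any coupling of $Y'\Sigma'^{1/2}$ with a Gaussian matrix. By (3.1), it therefore suffices to approximate $ZR'$ by a Gaussian matrix with row covariance $\Sigma'$. The rounding errors are at most $2r_0/n$ in total.

*Step 2: compressing the late rows.* Split $Z=(Z_1,Z_2)$ after column $j$, and write
$$ZR'=Z_1A+Z_2S,\qquad S=R'_{>j}.$$
The matrix $S$ has $3j$ rows and at most $j$ columns. Its singular value decomposition gives $S=VS'$, where $V$ has $j$ orthonormal columns and $S'$ has orthogonal rows of nonincreasing norms.

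Apply Lemma 3.3 to $Z_2$ and $V$, with $X=(\omega,Z_1)$. We obtain a standard Gaussian matrix $Z'$, independent of $(\omega,Z_1)$, such that with probability at least $1-C\ell\delta$,
$$\|Z_2S-Z'S'\|\le C\sqrt{N\ell/n}\;\|S\|_F\le C\sqrt{N\ell/n}\;r_{N/4}.$$
Now set
$$Z^+=(Z_1,Z'),\qquad R^+=\begin{pmatrix}A\\S'\end{pmatrix}.$$
Then $Z^+$ is an $n\times(N/2)$ standard Gaussian matrix independent of $\omega$. Since $S'^\top S'=S^\top S$, we have $R^{+\top}R^+=\Sigma'$ and $\|R^+_{>i}\|_F=\|R'_{>i}\|_F$ for $i\le j$. So $(Z^+,R^+)$ satisfies the hypotheses with $N/2$ in place of $N$. No independence between $Z^+$ and $R^+$ is required.

Repeat the two steps until $N=4$. Adding the errors and the failure probabilities over the $O(\ell)$ rounds proves the lemma. ∎

### 3.3. A kernel law of large numbers without non-degeneracy

For positive semidefinite $k\times k$ matrices $A,B$, the Bures distance is
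$$d_B(A,B)=\min\{\|F-F'\|_F:\ F^\top F=A,\ F'^\top F'=B\}.$$
It is a metric [BJL]. By polar decomposition, one may prescribe any factor $F$ with at least $k$ rows and attain the minimum with some $F'$ of the same shape. Also $d_B(A,0)^2=\operatorname{tr}A$, and stacking factors gives
$$d_B(A+A',B+B')^2\le d_B(A,B)^2+d_B(A',B')^2.\tag{3.4}$$

**Lemma 3.5.** *Let $k\le n$, and let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^k$. Suppose that $|X-\Pi_jX|\le t_j$ almost surely for $0\le j<k$, where $\Pi_j$ projects onto the first $j$ coordinates. Put $\Sigma=\mathbb E XX^\top$ and $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. With probability at least $1-C\delta$,*
$$d_B(\hat\Sigma,\Sigma)\le C\ell\,\Big(\frac1n\sum_{j<k}t_j^2\Big)^{1/2}.$$

*Proof.* Scale so that $t_0=1$, and put $S=\sum_{j<k}t_j^2\ge1$. Let $B=\Sigma+n^{-2}I$, with eigenvalues $\lambda_i$. In an eigenbasis of $B$, define the Hilbert norm
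$$\|\Delta\|_*^2=\sum_{i,j}\frac{\Delta_{ij}^2}{\lambda_i+\lambda_j}=\langle\Delta,\mathcal L_B^{-1}\Delta\rangle,\qquad\mathcal L_BM=BM+MB .$$

*Linearization.* For positive definite $A$, we claim that
$$d_B(A,B)\le\sqrt2\,\|A-B\|_* .\tag{3.5}$$
Put $\Delta=A-B$, $B_s=B+s\Delta$ and $M_s=\mathcal L_{B_s}^{-1}\Delta$. Let $F_s$ solve $\dot F_s=F_sM_s$ with $F_0=B^{1/2}$. Then $F_s^\top F_s=B_s$, since both sides solve the same linear equation. As $B_s\ge(1-s)B$,
$$\|\dot F_s\|_F^2=\tfrac12\langle\Delta,\mathcal L_{B_s}^{-1}\Delta\rangle\le\frac{\|\Delta\|_*^2}{2(1-s)} .$$
Integrating the square root over $s\in[0,1]$ proves (3.5).

*Variance.* Let $Y_t=(\Sigma+tI)^{-1/2}X$. The inequality $\frac2{a+b}\le\int_0^\infty\frac{dt}{(a+t)(b+t)}$ gives
$$\|XX^\top\|_*^2\le\frac12\int_{n^{-2}}^\infty|Y_t|^4\,dt .$$
Fix $t$. Choose an orthonormal basis whose first $j$ vectors span $(\Sigma+tI)^{-1/2}\Pi_j\mathbb R^k$, for every $j$. The coordinates $y_i$ of $Y_t$ in this basis satisfy $\mathbb Ey_i^2\le1$ and $\sum_{i>j}y_i^2\le t_j^2/t$. Hence
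$$\mathbb E|Y_t|^4\le2\sum_j\mathbb E\Big[y_j^2\sum_{i\ge j}y_i^2\Big]\le\frac{2S}t .$$
Use this for $t\le1$, and $|Y_t|^4\le t^{-2}$ for $t>1$. We obtain $\mathbb E\|XX^\top\|_*^2\le\sigma^2:=3\ell S$.

*Concentration.* Call $X$ *heavy* if $\|XX^\top\|_*>\sigma\sqrt{n/\ell}$, and *light* otherwise. Split $\Sigma$ and $\hat\Sigma$ accordingly. A sample is heavy with probability at most $\ell/n$. By Chernoff's bound, with probability at least $1-\delta$ there are at most $C\ell$ heavy samples. Both heavy parts then have trace at most $C\ell/n$.

Bernstein's inequality in Hilbert space [Pi] states that independent centered vectors with $|\xi_i|\le a$ and $\sum_i\mathbb E|\xi_i|^2\le v$ satisfy
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$
With $a=2\sigma\sqrt{n/\ell}$ and $v=n\sigma^2$, it gives
$$\|\hat\Sigma_{\rm light}-\Sigma_{\rm light}\|_*\le C\sigma\sqrt{\ell/n}$$
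with probability at least $1-2\delta$.

Set $A=\hat\Sigma_{\rm light}+\Sigma_{\rm heavy}+n^{-2}I$. By (3.5), $d_B(A,B)\le C\ell\sqrt{S/n}$. By (3.4) and the trace bounds, $d_B(A,\hat\Sigma)+d_B(B,\Sigma)\le C\sqrt{\ell/n}$. ∎

## 4. Proof of main results

### 4.1. Proof of Theorem 1.1

If $\tau_0=0$, both executions vanish. Otherwise rescale the norm of $E$ so that $\tau_0=1$. Then $\varepsilon_n\ge n^{-1/2}$ and $\operatorname{tr}K\le4^\beta$. We also have
$$|\Phi(0,\omega_1)|\le|\Phi(\bar g,\omega_1)|+L|\bar g|,\qquad\|G\|\le\frac{w}{1-\theta}\|\Phi(0)\|.$$
So, for $u\ge2$, the $L^u$ norms of $\|\Phi(0)\|$, $\|G\|$ and $\|\bar G\|$ are at most $Cu^\beta$. In particular, we may assume that $n$ is large.

We may also assume that $E$ is infinite-dimensional, by adding a summand that $\Phi$ ignores. Choose an orthonormal sequence whose first $j$ elements span a space containing $E_j$. Let $\Pi_j$ be the projection on that span, acting on each row of an array. We identify arrays in its range with matrices having $j$ columns.

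Let $P\le C\ell$ be dyadic, with $P\ge2$ and $\theta^{P-1}\le n^{-2}$. Let $k$ be the largest dyadic integer at most $c_0n/\ell^2$, where the small constant $c_0$ is fixed in Step 4. Put
$$N=2Pk,\qquad K_k=\Pi_kK\Pi_k,\qquad\rho=\ell^{\beta+3/2}\varepsilon_n .$$
Then $N=O(n/\ell)$. Monotonicity of $(\tau_j)$ and Cauchy–Schwarz give
$$\tau_k\le\sqrt{n/k}\;\varepsilon_n\le C\ell\varepsilon_n,\qquad\sum_{j\le k\ \rm dyadic}\sqrt j\,\tau_j\le C\sqrt{\ell n}\;\varepsilon_n .\tag{4.1}$$

**Step 1: estimates on the limit.** Let $\bar H=\Pi_k\Phi(\bar G)$. Outside an event of probability $C\delta$,
$$\|\Phi(0)\|+\|\bar G\|\le C\ell^\beta,\qquad\|\Pi_j^\perp\Phi(\bar G)\|\le C\ell^\beta\tau_j\ \ (j\le k),\qquad\|\Pi_k^\perp\bar G\|\le C\rho,\tag{4.2}$$
$$d_B\big(n^{-1}\bar H^\top\bar H,\,K_k\big)\le C\rho .\tag{4.3}$$
The bounds (4.2) follow from Markov's inequality with moments of order $C\ell$. For the last one, note that $\Pi_k^\perp\bar g$ is Gaussian with second moment at most $4^\beta\tau_k^2$, and use (4.1).

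For (4.3), the same use of Markov's inequality shows that a given neuron satisfies $|\Pi_j^\perp\Phi(\bar G_i,\omega_i)|\le C\ell^\beta\tau_j$ for all $j\le k$, except with probability $n^{-D-4}$. Replace its features by $0$ on the exceptional event. With probability at least $1-\delta$, no sample changes. The population covariance changes by a positive semidefinite matrix of trace at most $Cn^{-2}$, by Cauchy–Schwarz. Now apply Lemma 3.5 to each $\Phi_a$ and combine the results using (3.4).

**Step 2: truncated programs.** On $\mathcal E$, let $G^{(j)}$ be the unique solution of
$$G^{(j)}=WH^{(j)},\qquad H^{(j)}=\Pi_j\Phi(G^{(j)}).$$
Off $\mathcal E$, put $G^{(j)}=0$. As before, $\|G^{(j)}\|\le C\|\Phi(0)\|$. For $j\le k$,
$$\|H^{(j)}-H^{(k)}\|\le L\|G^{(j)}-G^{(k)}\|+\|\Pi_j^\perp\Phi(G^{(k)})\|.$$
On $\mathcal E$, the first term on the right is at most $\theta\|H^{(j)}-H^{(k)}\|$, so it can be absorbed. The same argument compares $\Phi(G)$ with $H^{(k)}$. Thus, on $\mathcal E$,
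$$\|H^{(j)}-H^{(k)}\|\le C\|\Pi_j^\perp\Phi(G^{(k)})\|,\qquad\|G-G^{(k)}\|\le C\|\Pi_k^\perp\Phi(G^{(k)})\| .\tag{4.4}$$

**Step 3: execution from coarse to fine.** For $j=1,2,4,\dots,k$, in this order, run the iteration
$$G_{j,0}=0,\qquad H_{j,t}=\Pi_j\Phi(G_{j,t}),\qquad G_{j,t+1}=WH_{j,t},\qquad0\le t<P .$$
Each step multiplies $W$ by $j$ vectors. By the end of level $j$, fewer than $2Pj$ vectors have been used.

Orthonormalize these vectors in their order of use. When one lies in the span of the earlier basis vectors, insert a measurably chosen new orthogonal direction instead. Pad the list in the same way to length $N$. The resulting matrix $Q$ satisfies the hypothesis of Lemma 3.1. So $Z=\sqrt nWQ$ is standard Gaussian and independent of $\omega$.

Put $R^0=n^{-1/2}Q^\top H^{(k)}$. On $\mathcal E$ and the event (4.2), contraction gives
$$\|H_{j,P-1}-H^{(j)}\|\le L\theta^{P-1}\|G^{(j)}\|\le1/n .$$
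The columns of $H_{j,P-1}$ lie in the span of the first $2Pj$ columns of $Q$. Taking $j=k$, we obtain
$$\|H^{(k)}-\sqrt n\,QR^0\|\le1/n,\qquad\|G^{(k)}-ZR^0\|\le w/n .\tag{4.5}$$
For every dyadic $j\le k$, the same fact and (4.4) give
$$\|R^0_{>2Pj}\|_F\le\|H^{(k)}-H_{j,P-1}\|\le C\|\Pi_j^\perp\Phi(G^{(k)})\|+1/n .\tag{4.6}$$

**Step 4: improving a coupling.** We claim that, for $\eta\le1/2$,
$$G^{(k)}\approx_{e,\eta}\bar G\quad\Longrightarrow\quad G^{(k)}\approx_{\frac78e+C\rho,\ \eta+C\ell^2\delta}\bar G .\tag{4.7}$$

By gluing, realize the given coupling together with $W$. With probability at least $1-\eta-C\delta$, all of the following hold:

- the event $\mathcal E$, and the bounds (4.2) and (4.3);
- $\|G^{(k)}-\bar G\|\le e$;
- $\|Z\|_{\rm op}\le\frac32\sqrt n$.

Call this event $\mathcal A$. On it, $\|H^{(k)}-\bar H\|\le Le$. By (4.3) and (4.5),
$$d_B(R^{0\top}R^0,K_k)\le Le+C\rho .$$
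Since $N\ge k$, we can choose $R$ measurably on $\mathcal A$ with
$$R^\top R=K_k,\qquad\|R-R^0\|_F\le Le+C\rho .$$
Assumption (A1) implies $L<1/2$. Therefore, on $\mathcal A$,
$$\|G^{(k)}-ZR\|\le\tfrac34e+C\rho .\tag{4.8}$$
By (4.2), (4.6) and the Lipschitz property of $\Phi$, we also have
$$\|R\|_F\le2^\beta,\qquad\|R_{>2Pj}\|_F\le C(\ell^\beta\tau_j+e+\rho)\quad\text{for dyadic }j\le k.\tag{4.9}$$
Off $\mathcal A$, let $R$ be one fixed matrix satisfying (4.9) and $R^\top R=K_k$. Such a matrix exists because $\mathcal A$ is nonempty.

Now apply Lemma 3.4, using the first bound in (4.9) for indices $i<2P$ and the second for the rest. It gives $ZR\approx_{r,\,C\ell^2\delta}\Pi_k\bar G$, where, by (4.1),
$$r\le C\sqrt{\frac{\ell P}n}\Big(1+\sum_{j\le k\ \rm dyadic}\sqrt j\,(\ell^\beta\tau_j+e+\rho)\Big)\le C\rho+C_1\sqrt{\frac{\ell Pk}n}\;e .$$
The constant $C_1$ does not depend on $c_0$. Choose $c_0$ so small that the coefficient of $e$ is at most $1/8$. Combining this with (4.8) and the last bound in (4.2) proves (4.7).

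**Step 5: conclusion.** The first bound in (4.2) gives $G^{(k)}\approx_{C\ell^\beta,\,C\delta}\bar G$. After $O(\ell)$ applications of (4.7),
$$G^{(k)}\approx_{C\rho,\ C\ell^3\delta}\bar G .$$
Realize this coupling together with $W$. Outside an event of probability $C\ell^3\delta$, the bounds (4.1), (4.2) and (4.4) give
$$\|G-G^{(k)}\|\le C(\rho+\ell^\beta\tau_k)\le C\rho,$$
and hence $\|G-\bar G\|\le C\rho$.

By Cauchy–Schwarz and the moment bounds, the exceptional event contributes at most $C(\ell^3\delta)^{1/(2p)}$ to the $L^p$ norm. For $D=p+1$, this is at most $Cn^{-1/2}\le C\varepsilon_n$. ∎

### 4.2. Proof of Theorem 1.2

Choose $k\in\{1,\dots,n\}$ maximizing $k\tau_{k-1}^2$, and put $\tau=\tau_{k-1}$. Then
$$n\varepsilon_n^2\le k\tau^2\sum_{j=1}^n\frac1j\le(1+\log n)\,k\tau^2 .\tag{4.10}$$
Let $E=\mathbb R^k$, with standard basis $(e_j)$, and let $\omega_i$ be uniform on $\{1,\dots,2k\}$. Set $\Phi(g,j)=\tau e_j$ for $j\le k$, and $\Phi(g,j)=0$ otherwise. Both assumptions hold with the coordinate subspaces. The cutoff outside $\mathcal E$ changes $\mathcal W_2$ by at most $C\tau e^{-cn}$, so we may ignore it.

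Let $J\sim\operatorname{Bin}(n,1/(2k))$. Let $\chi=|z|/\sqrt n$ for an independent standard Gaussian $z\in\mathbb R^n$. The normalized norms of a column of $G$ and of $\bar G$ are distributed respectively as
$$A=\tau\sqrt{J/n}\;\chi,\qquad B=\tau(2k)^{-1/2}\chi .$$
The reverse triangle inequality, applied to each column, gives
$$\mathcal W_2(G,\bar G)^2\ge k\,\mathcal W_2(A,B)^2\ge k\big(\sqrt{\operatorname{Var}A}-\sqrt{\operatorname{Var}B}\big)^2.$$

Let $J'$ be an independent copy of $J$. Since $\mathbb EJ\ge1/2$, we have $\mathbb E(J-J')^2\ge\mathbb EJ$ and $\mathbb E(J-J')^4\le C(\mathbb EJ)^2$. Hölder's inequality gives $\mathbb E|J-J'|\ge c\sqrt{\mathbb EJ}$. By Cauchy–Schwarz,
$$2\operatorname{Var}\sqrt J\ge\frac{(\mathbb E|J-J'|)^2}{\mathbb E(\sqrt J+\sqrt{J'})^2}\ge c .$$
Because $\mathbb EA^2=\mathbb EB^2$,
$$\operatorname{Var}A-\operatorname{Var}B=\frac{\tau^2}n(\mathbb E\chi)^2\operatorname{Var}\sqrt J\ge\frac{c\tau^2}n .$$
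The Gaussian Poincaré inequality gives $\operatorname{Var}B\le\tau^2/n$. The two standard deviations thus differ by at least $c\tau/\sqrt n$. Hence $\mathcal W_2(G,\bar G)^2\ge ck\tau^2/n$, and (4.10) completes the proof. ∎
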